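\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{condition}{Condition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\numberwithin{equation}{section}
\def\E{\mathbb{E}}
\def\tr{\operatorname{tr}}
\def\Ent{\operatorname{Ent}}
\def\TV{\operatorname{TV}}
\def\one{\mathbf{1}}

\title{The Price of Covariate Balance in $2^K$ Factorial Experiments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a factorial experiment with large treatment groups, rerandomization multiplies the part of the sampling variance explained by the covariates by an arbitrarily small factor $v$ and leaves the rest unchanged. We ask what any design can guarantee for the difference-in-means estimators when each of the $2^K$ groups has only $r\ge2$ units. With $L\ge 2$ arbitrary covariates and unrestricted potential outcomes, a design that guarantees a factor $v\le1$ on the explained part, even for one effect, must allow a factor of at least $1+(1-v)^2/(r-1)-(r-1)/(L-1)$ on the rest. For fixed $r$, growing $K$ and $L=o(K)$, the factor $1+(1-v)^2/(r-1)$ is attained by an explicit design for Gaussian covariates, and by Mahalanobis rerandomization for balanced binary covariates and even $r$. Perfect balance of many such covariates therefore costs exactly one replicate. Suppose next that only effects of order at most $m$ matter and that effects of order above $d$ are constant across units. For Gaussian covariates with $L\to\infty$ and $L=o(K)$, the price is unchanged if $(m+d)/K$ has a limit above $1/2$, and it is zero if the limit is below $1/2$. In the same setting we find the asymptotic minimax risk over all designs and the optimal degree of balance.
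\end{abstract}

\section{Introduction}

One attraction of the factorial experiments of \citet{fisher} and \citet{yates} is that they need little replication. Every unit contributes to every effect, so two or three units per treatment combination can give precise estimates. The completely randomized factorial experiment (CRFE) ignores pretreatment covariates, and \citet{branson} proposed to balance them by the rerandomization of \citet{morgan}. \citet{ldr} developed the randomization-based theory of this proposal, with no model for the potential outcomes. Write the variance of an effect estimator under the CRFE as $V^\parallel+V^\perp$, where $V^\parallel$ is the part explained by the covariates. They showed that rerandomization with the Mahalanobis distance (ReFM) changes the asymptotic variance to $vV^\parallel+V^\perp$, where $v>0$ can be made as small as desired. They also showed that the asymptotic distribution is more peaked than under the CRFE, and they extended the theory to tiers of effects of decreasing importance. Later work includes data-adaptive criteria \citep{han} and, for two treatment groups, a diverging number of covariates \citep{wang}.

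In that theory balance is free, but the number of units in every treatment group tends to infinity. The case for balancing is strongest when there are many factors, and then the groups are small; see \citet{shi} for the CRFE in this regime. We ask for which pairs $(v,w)$ there is a design, of any kind, whose mean squared error is at most
\[
vV^\parallel+wV^\perp
\]
for all potential outcomes. We call $w-1$ the price of the balance $v$.

The conflict between balance and robustness is well studied for two treatment groups \citep{efron,kallus,kapelner,harshaw}, and \citet{cytrynbaum} examines the limits that the dimension of the covariates places on design. With $n$ units and $L$ covariates, the usual trace argument gives a price of order $L/n$. The Gram--Schmidt Walk design of \citet{harshaw} achieves $(v,w)\to(0,1)$ whenever the largest leverage vanishes. Factorial experiments with $r$ units per group differ from this picture in three ways.

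First, the price does not vanish with the sample size. We prove a finite-sample lower bound, valid for all designs and all covariates, which tends to
\begin{equation}\label{eq:frontier}
w_r(v)=1+\frac{(1-v)^2}{r-1}
\end{equation}
as $L$ grows. It applies even if a single main effect is of interest. For fixed $r$ and $L=o(K)$, an explicit design attains \eqref{eq:frontier} for Gaussian covariates. ReFM attains it for balanced binary covariates, at every $v$ that the parity of $r$ permits. Because $w_r(0)=r/(r-1)$, perfect balance is equivalent in the worst case to losing one replicate.

Second, tiers of factorial effects help only past a sharp threshold. Suppose that effects up to order $m$ matter, and that individual effects vary only up to order $d$. With many covariates, the full price is due when $(m+d)/K$ stays above $1/2$. When the ratio stays below $1/2$, classical confounding gives perfect balance of the Gaussian covariates above at no asymptotic cost.

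Third, more balance is not always better. If those covariates are known to explain at least a fraction $R^2$ of the variance and the full price is due, then perfect balance is asymptotically minimax if and only if $R^2\ge 2/(r+1)$. For smaller $R^2$ the optimal $v$ is interior, and the best guaranteed reduction in variance is of order $R^4$.

Several of our tools come from elsewhere. The matrix behind the first lower bound is the one in the local-to-global correlation lemma of \citet{barak}, and \citet{buhai} related the negative eigenvalues of a graph to its positive ones in a similar way. Our treatment of tiers uses the adjacency operator of the cube, as in the bound of \citet{friedman} for orthogonal arrays. The constructions draw on antithetic variates \citep{hammersley}, which \citet{cytsavje} apply to treatments rather than covariates, and on confounded blocks \citep{bose}. The ratio $r/(r-1)$ is known as an upper bound for Latin hypercube sampling \citep{owen}. To our knowledge, the optimal trade-off over all factorial designs, the threshold for tiers and the minimax risk are new.

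Section \ref{sec:notation} sets up the problem. Section \ref{sec:lower} gives the lower bounds, and Section \ref{sec:upper} gives designs that attain them. Section \ref{sec:tiers} treats tiers of factorial effects. Section \ref{sec:minimax} finds the minimax risk. Section \ref{sec:ext} discusses extensions and limitations. All proofs are in the Supplementary Material that follows the references.

\section{Notation for a $2^K$ factorial experiment}\label{sec:notation}

\subsection{Potential outcomes and causal estimands}

There are $Q=2^K$ treatment combinations $q\in\{-1,1\}^K$ and $n=rQ$ units. Unit $i$ has fixed potential outcomes $Y_i(q)$, with population means $\bar Y(q)$. For $f\subseteq\{1,\dots,K\}$, let $g_f(q)=\prod_{l\in f}q_l$. The $F=Q-1$ nonempty sets $f$ index the average factorial effects
\[
\tau_f=\frac2Q\sum_q g_f(q)\bar Y(q),
\]
and $|f|$ is the order of the effect. We have $g_fg_h=g_{f\triangle h}$, where $\triangle$ is the symmetric difference.

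Expand $Y_i(q)-\bar Y(q)=\sum_h\alpha_{hi}g_h(q)$, where the sum includes $h=\emptyset$. Each vector $\alpha_h\in\mathbb R^n$ is orthogonal to the vector of ones, $\one$. For $h\neq\emptyset$, $2\alpha_{hi}$ is the deviation of the effect $h$ for unit $i$ from its average.

\begin{definition}
The potential outcomes have heterogeneity of order at most $d$ if $\alpha_h=0$ whenever $|h|>d$.
\end{definition}

The case $d=0$ is additivity, and the case $d=K$ imposes no restriction.

\subsection{Designs, covariate imbalance and rerandomization}

Let $X\in\mathbb R^{n\times L}$ have the covariate vectors $x_i'$ as its rows. Let $J=\one\one'/n$, and let $H$ be the orthogonal projection onto the column space of $(I-J)X$, assumed to have rank $L$. We write $|\cdot|$ for the Euclidean norm of a vector, $\|\cdot\|$ and $\|\cdot\|_{\rm F}$ for the operator and Frobenius norms, and $\preceq$ for the positive semi-definite order.

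A \emph{design} is any probability distribution on the assignments $(Z_1,\dots,Z_n)$ that give each treatment combination to $r$ units. It may depend on $X$ in any way, and it need not make the estimators unbiased. Let $z_f=(g_f(Z_1),\dots,g_f(Z_n))'$. The difference-in-means estimator $\hat\tau_f=(2/n)\sum_ig_f(Z_i)Y_i(Z_i)$ satisfies
\begin{equation}\label{eq:error}
\hat\tau_f-\tau_f=\frac2n\sum_{h\ne f}z_{f\triangle h}'\alpha_h .
\end{equation}
Its variance under the CRFE is $V_f=V_f^\parallel+V_f^\perp$, where
\[
V_f^\parallel=\frac{4}{n(n-1)}\sum_{h\ne f}\alpha_h'H\alpha_h,\qquad
V_f^\perp=\frac{4}{n(n-1)}\sum_{h\ne f}\alpha_h'(I-H)\alpha_h .
\]
These are the explained and residual variances of \citet{ldr}. Their Mahalanobis distance is
\[
M=\frac{n-1}{n}\sum_{f\neq\emptyset}z_f'Hz_f ,
\]
which has mean $LF$ under the CRFE. ReFM with threshold $a$ is the CRFE conditioned on $M\le a$.

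\subsection{Guarantees}

\begin{definition}
Let $0\le v\le w$, $m\ge1$ and $d\ge0$. A design guarantees $(v,w)$ at orders $(m,d)$ if
\begin{equation}\label{eq:guarantee}
\E(\hat\tau_f-\tau_f)^2\le vV_f^\parallel+wV_f^\perp
\end{equation}
for all effects with $|f|\le m$ and all potential outcomes with heterogeneity of order at most $d$.
\end{definition}

Define $\Gamma_e=\E(z_ez_e')$, $G(v,w)=vH+w(I-J-H)$ and $k=\min(K,m+d)$.

\begin{proposition}\label{prop:reduce}
(i) If a design guarantees $(v,w)$ at orders $(m,d)$, then
\begin{equation}\label{eq:matrix}
\Gamma_e\preceq\frac{n}{n-1}G(v,w)\qquad(1\le|e|\le k).
\end{equation}
If \eqref{eq:guarantee} holds for one effect and all potential outcomes, then \eqref{eq:matrix} holds with $k=K$.

(ii) Suppose that a design satisfies \eqref{eq:matrix}. Exchange the two levels of each factor independently with probability $1/2$. The resulting design makes every $\hat\tau_f$ unbiased and guarantees $(v,w)$ at orders $(m,d)$.
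\end{proposition}

The proof is in Appendix \ref{app:reduce}. What can be guaranteed thus depends on $(m,d)$ only through $k$, and we speak of a guarantee \emph{at order $k$}. In particular, protecting one main effect against all potential outcomes is as hard as protecting all effects under additivity. Taking traces in \eqref{eq:matrix} gives $w\ge1$.

Along a sequence of experiments with $K\to\infty$, we call $(v,w)$ \emph{attainable} if some designs guarantee pairs that converge to $(v,w)$. With random covariates, the guarantees are conditional on $X$ and the convergence is in probability.

\section{Lower bounds for all designs}\label{sec:lower}

\subsection{Mean squared error}

The hypotheses of the next theorem are weaker than a guarantee of $(v,w)$ at order $K$.

\begin{theorem}\label{thm:lower}
Let $r\ge2$, and let $K$ and the covariates be arbitrary. Suppose that a design has $\E M\le vLF$, where $v\le1$. Suppose also that $\E(\hat\tau_f-\tau_f)^2\le wV_f$, either for one effect and all potential outcomes, or for all effects and all additive potential outcomes.

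(i) If $L\ge2$, then
\begin{equation}\label{eq:lower}
w\ \ge\ 1+\frac{1}{L-1}\left\{\frac{L(1-v)^2}{r-1}-(r-1)\right\}\ \ge\ w_r(v)-\frac{r-1}{L-1}.
\end{equation}

(ii) For every $L\ge1$ and $\epsilon\in(0,1)$,
\[
\sqrt{\frac{L(1-v)}{r-1}}\le\sqrt{1+\Big(\frac3\epsilon\Big)^L\frac{w-1}{r-1}}+\epsilon\sqrt{2L}.
\]
Hence, for fixed $r$ and $L$, $w\to1$ implies $\limsup L(1-v)\le r-1$.
\end{theorem}

The proof is in Appendix \ref{app:lower}. The reason for (i) is as follows. Reducing the imbalance by the factor $v$ requires the covariates of two units in the same group to have average correlation $-\rho$, where
\[
\rho=\frac{1-v}{r-1}.
\]
Products of two covariates then have average correlation at least about $\rho^2$, and this inflates their variance by $1+(r-1)\rho^2=w_r(v)$. The outcomes that suffer are ordinary ones: with the covariates standardized, the proof uses only the functions $x_{l}x_{l'}/|x|$.

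\begin{example}
Take two replicates and five covariates. Any design that reduces the mean Mahalanobis distance by $90\%$ increases the mean squared error of a given main effect estimator by at least $76\%$ for some potential outcomes. This holds however large the experiment is. \hfill$\Box$
\end{example}

\begin{example}
The randomized complete block design has $r$ blocks of $Q$ units. With the $L=r-1$ block contrasts as covariates, it guarantees $(0,Q/(Q-1))$ at order $K$. By Theorem \ref{thm:lower}(ii), no design with vanishing price has a larger limiting value of $L(1-v)$, for any fixed number of covariates. \hfill$\Box$
\end{example}

\subsection{Peakedness}

A large mean squared error could be caused by rare assignments. The next corollary shows that the loss also appears in the coverage of symmetric intervals.

\begin{corollary}\label{cor:peak}
Let $r\ge2$ and $L(1-v)>r-1$. There is a constant $c>0$, depending only on $(r,L,v)$, with the following property. For any $K$, any covariates, any effect $f$ and any design with $\E M\le vLF$, there are potential outcomes and $u\ge0$ such that
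\[
P(|\hat\tau_f-\tau_f|\le u)\le P_{\rm CRFE}(|\hat\tau_f-\tau_f|\le u)-c .
\]
\end{corollary}

The proof is in Appendix \ref{app:lower}. So once $L(1-v)>r-1$, no balance criterion extends the peakedness theorem of \citet{ldr} to fixed $r$ and all potential outcomes. This does not contradict that theorem, in which $r\to\infty$.

\section{Designs that attain the bound}\label{sec:upper}

Throughout this section $r\ge2$ is fixed, $K\to\infty$, and all guarantees are at order $K$. They therefore cover every effect and all potential outcomes.

\subsection{A fixed number of covariates}

\begin{condition}\label{cond:fixed}
$L$ is fixed. The empirical distribution of the $x_i$ converges weakly, together with its second moments, to a distribution $\mu$ with mean zero and identity covariance.
\end{condition}

\begin{theorem}\label{thm:char}
Assume Condition \ref{cond:fixed}, and let $0\le v\le1\le w$. The pair $(v,w)$ is attainable if and only if there are exchangeable random vectors $\xi_1,\dots,\xi_r$, each with distribution $\mu$, such that
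\begin{equation}\label{eq:coupling}
\frac1r\,\E\Big\{\sum_{j=1}^r\phi(\xi_j)\Big\}^2\le w\,\E\phi(\xi_1)^2-(w-v)\,\big|\E\{\xi_1\phi(\xi_1)\}\big|^2
\end{equation}
for every $\phi\in L^2(\mu)$ with mean zero.
\end{theorem}

The proof is in Appendix \ref{app:upper}. The design draws an independent copy of $(\xi_1,\dots,\xi_r)$ for each treatment combination, rounds the draws to finitely many cells, and fills the positions with randomly chosen units from the corresponding cells. It involves no rejection sampling. We call it the \emph{template design}.

Theorem \ref{thm:char} shows that even the dependence on $L$ in \eqref{eq:lower} cannot be improved for large $L$.

\begin{corollary}\label{cor:sphere}
Fix $v\in[0,1)$. There is an $L_0$, depending only on $(r,v)$, such that the following holds under Condition \ref{cond:fixed} when $L\ge L_0$ and $\mu$ is uniform on the sphere of radius $\sqrt L$. The pair $(v,w)$ is attainable if and only if it satisfies the first inequality in \eqref{eq:lower}.
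\end{corollary}

\subsection{A growing number of covariates, and the optimality of ReFM}

\begin{condition}\label{cond:gauss}
$L=o(K)$, and the $x_i$ are independent $\mathcal N(0,I_L)$ vectors.
\end{condition}

\begin{condition}\label{cond:binary}
$L=o(K)$, and each point of $\{-1,1\}^L$ is the covariate vector of exactly $n/2^L$ units.
\end{condition}

Because $H$ is affinely invariant, Condition \ref{cond:gauss} covers every nondegenerate Gaussian distribution. Under Condition \ref{cond:binary}, parity limits the possible balance. Let $v_0=0$ for even $r$ and $v_0=1/r$ for odd $r$.

\begin{theorem}\label{thm:upper}
(i) Under Condition \ref{cond:gauss}, for every $v\in[0,1]$, a template design attains $(v,w_r(v))$.

(ii) Under Condition \ref{cond:binary}, for every $v\in[v_0,1]$, ReFM with threshold $a=vLQ(n-1)/n$ attains $(v,w_r(v))$.
\end{theorem}

The proofs of Corollary \ref{cor:sphere} and Theorem \ref{thm:upper} are in Appendix \ref{app:upper}. If also $L\to\infty$, then Theorems \ref{thm:lower} and \ref{thm:upper} show that, in both settings and for these values of $v$, the pair $(v,w)$ is attainable if and only if $w\ge w_r(v)$. Thus ReFM does inflate the variance for some outcomes, but under Condition \ref{cond:binary} no equally balanced design has a smaller limiting worst case.

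\section{Tiers of factorial effects}\label{sec:tiers}

When $k<K$, a design may move imbalance into the contrasts of order above $k$. We now determine when this helps. Unreplicated experiments, with $r=1$, are allowed in this section.

\subsection{Orders above one half}

\begin{theorem}\label{thm:tier}
Let $k>K/2$ and $\delta=2k/K-1$, and let the covariates be arbitrary.

(i) Suppose that a design guarantees $(v,w)$ at order $k$, with $v\le1$. If $r\ge2$, then
\[
w\ge w_r(v)-\frac{5r}{\delta}\big(L^{-1/2}+K^{-1/4}\big).
\]
If $r=1$, then $1-v\le\delta^{-1}\{wK^{-1/2}+(L^{-1}+wK^{-1/2})^{1/2}\}$.

(ii) Let $r$ and $L$ be fixed and $k/K\to\kappa>1/2$. If $(v,1)$ is attainable at order $k$, then
\begin{equation}\label{eq:budget}
(1-v)L\le\frac{2\kappa r}{2\kappa-1}-1 .
\end{equation}
Under Condition \ref{cond:fixed}, \eqref{eq:budget} also holds with $L$ replaced by $|x|^2$, for every $x$ in the support of $\mu$.
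\end{theorem}

The proof is in Appendix \ref{app:tier}. Part (i) says that, as $K$ and $L$ grow, giving up all contrasts of order above $0.51K$ does not lower the price at all. Imbalance in such contrasts makes the covariates of neighboring treatment combinations negatively correlated. With many covariates, their products are then positively correlated across neighbors. That concentrates variance on the few contrasts of order well below $K/2$, which are protected.

By part (ii), even one Gaussian covariate rules out the formula $vV^\parallel+V^\perp$ with $v<1$. A design with vanishing price can still help for particular outcomes, as blocking does.

\subsection{Orders up to one half}

\begin{theorem}\label{thm:free}
Fix $r\ge1$. A confounded block design attains $(0,1)$ at order $k$ in each of the following cases:
\begin{itemize}
\item[(i)] Condition \ref{cond:fixed} holds and $\limsup k/K\le1/2$;
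\item[(ii)] Condition \ref{cond:gauss} holds and $\limsup k/K<1/2$;
\item[(iii)] $K=(2^p-1)u$ and $k=2^{p-1}u-1$, with $p\geq 1$ fixed and $u\to\infty$, and the covariates are the $L=2^pr-1$ contrasts among $2^pr$ classes of equal size.
\end{itemize}
\end{theorem}

The proof, also in Appendix \ref{app:tier}, uses the classical construction of \citet{bose}. Cases (i) and (ii) show that the threshold $1/2$ in Theorem \ref{thm:tier} is exact. Case (iii) gives equality in \eqref{eq:budget}.

\section{The minimax design}\label{sec:minimax}

\citet{ldr} recommend a small threshold for ReFM but caution against making it too small. With few replicates, the choice has an explicit solution. Fix $R^2\in(0,1)$ and define
\[
\mathcal R=\inf_{\text{designs}}\ \sup\ \frac{\E(\hat\tau_f-\tau_f)^2}{V_f}.
\]
The supremum is over effects with $|f|\le m$ and potential outcomes with heterogeneity of order at most $d$ that satisfy $V_f^\parallel\ge R^2V_f>0$. Let
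\[
\Psi_r(R^2)=\min_{0\le v\le1}\{R^2v+(1-R^2)w_r(v)\}=
\begin{cases}
1-\dfrac{(r-1)R^4}{4(1-R^2)},& R^2\le\dfrac{2}{r+1},\\[3mm]
\dfrac{r}{r-1}(1-R^2),& R^2\ge\dfrac{2}{r+1}.
\end{cases}
\]
The unique minimizer is
\[
v^*=\max\left\{0,\ 1-\frac{(r-1)R^2}{2(1-R^2)}\right\}.
\]

\begin{theorem}\label{thm:minimax}
Fix $r\ge2$. Let $K\to\infty$, $L\to\infty$ and $k/K\to\kappa$.

(i) If $\kappa>1/2$, then $\liminf\mathcal R\ge\Psi_r(R^2)$ for all covariates. Under Condition \ref{cond:gauss}, $\mathcal R\to\Psi_r(R^2)$ in probability. Under Condition \ref{cond:binary} with $v^*\ge v_0$, $\mathcal R\to\Psi_r(R^2)$, and ReFM with threshold $v^*LQ(n-1)/n$ is asymptotically minimax.

(ii) If $\kappa<1/2$, then under Condition \ref{cond:gauss}, $\mathcal R\to1-R^2$ in probability.
\end{theorem}

The proof is in Appendix \ref{app:minimax}. Table \ref{tab} evaluates the limit in (i). With two replicates and $R^2=0.25$, the theory for large groups promises a reduction in variance of $25\%$. The best reduction that can be guaranteed is $2.1\%$, and the optimal guarantee under perfect balance allows an increase of $50\%$.

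\begin{table}[ht]
\centering
\caption{Largest guaranteed percentage reduction in mean squared error, $100\{1-\Psi_r(R^2)\}$, with $v^*$ in parentheses. The last column is the value for large groups.}\label{tab}
\begin{tabular}{cccccc}
\toprule
$R^2$ & $r=2$ & $r=3$ & $r=4$ & $r=8$ & $r\to\infty$\\
\midrule
0.25 & 2.1 (0.83) & 4.2 (0.67) & 6.3 (0.50) & 14.3 (0) & 25\\
0.50 & 12.5 (0.50) & 25.0 (0) & 33.3 (0) & 42.9 (0) & 50\\
0.75 & 50.0 (0) & 62.5 (0) & 66.7 (0) & 71.4 (0) & 75\\
\bottomrule
\end{tabular}
\end{table}

\section{Extensions}\label{sec:ext}

Equal replication is not essential for the lower bound. Suppose that group $q$ has $n_q\geq 1$ units, that $P(Z_i=q)=n_q/n$ for all $i$ and $q$, and that \eqref{eq:guarantee} holds with $v\le\min(1,w)$ for one effect and all potential outcomes. Then the conclusions of Theorem \ref{thm:lower} hold with $r$ replaced by $\bar r=\sum_qn_q^2/n$, provided that $\bar r>1$. Appendix \ref{app:lower} gives the argument.

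Our results concern the difference-in-means estimators, and they do not bound the risk of covariate-adjusted estimators. We have not derived limiting distributions or confidence sets for the optimal designs. The constructions are asymptotic in $K$ and need $L=o(K)$. The lower bounds hold for every $L$, but we do not claim that they are attained outside the settings stated above.

\begin{thebibliography}{99}
\bibitem[Barak et~al.(2011)]{barak} Barak, B., Raghavendra, P. and Steurer, D. (2011). Rounding semidefinite programming hierarchies via global correlation. \emph{Proc. 52nd FOCS}, 472--481.
\bibitem[Bose(1947)]{bose} Bose, R. C. (1947). Mathematical theory of the symmetrical factorial design. \emph{Sankhy\=a} 8, 107--166.
\bibitem[Branson et~al.(2016)]{branson} Branson, Z., Dasgupta, T. and Rubin, D. B. (2016). Improving covariate balance in $2^K$ factorial designs via rerandomization. \emph{Ann. Appl. Stat.} 10, 1958--1976.
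\bibitem[Buhai et~al.(2025)]{buhai} Buhai, R.-D., Hua, Y., Steurer, D. and V\'ari-Kakas, A. (2025). Finding colorings in one-sided expanders. Preprint.
\bibitem[Cover and Thomas(2006)]{cover} Cover, T. M. and Thomas, J. A. (2006). \emph{Elements of Information Theory}, 2nd ed. Wiley.
\bibitem[Csisz\'ar(1984)]{csiszar} Csisz\'ar, I. (1984). Sanov property, generalized $I$-projection and a conditional limit theorem. \emph{Ann. Probab.} 12, 768--793.
\bibitem[Cytrynbaum(2026)]{cytrynbaum} Cytrynbaum, M. (2026). The limits of experimental design: Covariate balance beyond low dimension. arXiv:2608.18057.
\bibitem[Cytrynbaum and S\"avje(2026)]{cytsavje} Cytrynbaum, M. and S\"avje, F. (2026). Coupling designs for randomized experiments with complex treatments. Preprint.
\bibitem[Efron(1971)]{efron} Efron, B. (1971). Forcing a sequential experiment to be balanced. \emph{Biometrika} 58, 403--417.
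\bibitem[Fisher(1935)]{fisher} Fisher, R. A. (1935). \emph{The Design of Experiments}. Oliver and Boyd.
\bibitem[Friedman(1992)]{friedman} Friedman, J. (1992). On the bit extraction problem. \emph{Proc. 33rd FOCS}, 314--319.
\bibitem[Hammersley and Mauldon(1956)]{hammersley} Hammersley, J. M. and Mauldon, J. G. (1956). General principles of antithetic variates. \emph{Proc. Cambridge Philos. Soc.} 52, 476--481.
\bibitem[Han and Deng(2026)]{han} Han, T. and Deng, K. (2026). Data-adaptive rerandomization for $2^K$ factorial designs. arXiv:2609.02078.
\bibitem[Harshaw et~al.(2024)]{harshaw} Harshaw, C., S\"avje, F., Spielman, D. A. and Zhang, P. (2024). Balancing covariates in randomized experiments with the Gram--Schmidt Walk design. \emph{J. Amer. Statist. Assoc.} 119, 2934--2946.
\bibitem[Kallus(2018)]{kallus} Kallus, N. (2018). Optimal a priori balance in the design of controlled experiments. \emph{J. R. Stat. Soc. B} 80, 85--112.
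\bibitem[Kapelner et~al.(2021)]{kapelner} Kapelner, A., Krieger, A. M., Sklar, M., Shalit, U. and Azriel, D. (2021). Harmonizing optimized designs with classic randomization in experiments. \emph{Amer. Statist.} 75, 195--206.
\bibitem[Li et~al.(2020)]{ldr} Li, X., Ding, P. and Rubin, D. B. (2020). Rerandomization in $2^K$ factorial experiments. \emph{Ann. Statist.} 48, 43--63. arXiv:1812.10911.
\bibitem[Morgan and Rubin(2012)]{morgan} Morgan, K. L. and Rubin, D. B. (2012). Rerandomization to improve covariate balance in experiments. \emph{Ann. Statist.} 40, 1263--1282.
\bibitem[Owen(1997)]{owen} Owen, A. B. (1997). Monte Carlo variance of scrambled net quadrature. \emph{SIAM J. Numer. Anal.} 34, 1884--1910.
\bibitem[P\'olik and Terlaky(2007)]{polik} P\'olik, I. and Terlaky, T. (2007). A survey of the S-lemma. \emph{SIAM Rev.} 49, 371--418.
\bibitem[Shi and Ding(2022)]{shi} Shi, L. and Ding, P. (2022). Berry--Esseen bounds for design-based causal inference with possibly diverging treatment levels and varying group sizes. Preprint.
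\bibitem[Wang and Li(2022)]{wang} Wang, Y. and Li, X. (2022). Rerandomization with diminishing covariate imbalance and diverging number of covariates. \emph{Ann. Statist.} 50, 3439--3465.
\bibitem[Yates(1937)]{yates} Yates, F. (1937). \emph{The Design and Analysis of Factorial Experiments}. Imperial Bureau of Soil Science.
\end{thebibliography}

\newpage
\begin{center}\bf\Large Supplementary Material\end{center}
\setcounter{section}{0}
\renewcommand{\thesection}{A\arabic{section}}
\renewcommand{\thelemma}{A\arabic{lemma}}

Appendix \ref{app:reduce} proves Proposition \ref{prop:reduce} and records two identities. Appendix \ref{app:lower} proves the lower bounds of Section \ref{sec:lower}. Appendix \ref{app:upper} analyzes the template design and ReFM. Appendix \ref{app:tier} treats tiers, and Appendix \ref{app:minimax} treats the minimax risk.

\section{Second moments of a design}\label{app:reduce}

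\begin{proof}[Proof of Proposition \ref{prop:reduce}]
(i) Fix $e$ with $1\le|e|\le k$, and fix $y\perp\one$. Choose a nonempty $f\subseteq e$ with $|f|\le m$ and $|e\setminus f|\le d$. For the second assertion, let $f$ be the given effect instead. Put $h=e\triangle f$, which differs from $f$, and put $Y_i(q)=g_h(q)y_i$. By \eqref{eq:error}, inequality \eqref{eq:guarantee} becomes $y'\Gamma_ey\le n(n-1)^{-1}y'G(v,w)y$. Both matrices annihilate $\one$, so \eqref{eq:matrix} follows.

(ii) The exchanges replace $z_e$ by $g_e(\sigma)z_e$, where $\sigma$ is uniform on $\{-1,1\}^K$. This leaves each $\Gamma_e$ unchanged. It also gives $\E z_e=0$ for $e\ne\emptyset$ and $\E(z_ez_{\tilde e}')=0$ for $e\neq \tilde e$. By \eqref{eq:error}, $\hat\tau_f$ is unbiased with variance $4n^{-2}\sum_{h\ne f}\alpha_h'\Gamma_{f\triangle h}\alpha_h$. Every nonzero term has $1\le|f\triangle h|\le k$, so \eqref{eq:matrix} gives \eqref{eq:guarantee}.
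\end{proof}

Call a matrix \emph{stochastic} if it is symmetric, has nonnegative entries and has unit row sums. Every design defines two such matrices:
\[
(T_0)_{ij}=\frac{1\{i\ne j\}P(Z_i=Z_j)}{r-1},\qquad
(T_1)_{ij}=\frac{P(Z_i\text{ and }Z_j\text{ differ in exactly one factor})}{rK}.
\]
When $r=1$ we read $(r-1)T_0$ as zero. Let $\theta_e=1-2|e|/K$. We have $Q^{-1}\sum_eg_e(q)g_e(\tilde q)=1\{q=\tilde q\}$. Changing the level of factor $l$ multiplies $g_e$ by $-1$ if $l\in e$ and by $1$ otherwise, and the average of these signs over $l$ is $\theta_e$. Since $Q^{-1}\Gamma_\emptyset=rJ$, it follows that
\begin{align}
\bar\Gamma\equiv Q^{-1}\sum_{e\ne\emptyset}\Gamma_e&=I+(r-1)T_0-rJ,\label{eq:T0}\\
Q^{-1}\sum_{e\ne\emptyset}\theta_e\Gamma_e&=r(T_1-J).\label{eq:T1}
\end{align}
For $y\perp\one$ with group totals $S_q=\sum_{i:Z_i=q}y_i$, identity \eqref{eq:T0} gives
\begin{equation}\label{eq:totals}
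y'\bar\Gamma y=\E\sum_qS_q^2 .
\end{equation}
We will often use $(F/Q)\cdot n/(n-1)\le1$. For instance, \eqref{eq:matrix} implies
\begin{equation}\label{eq:B}
B\equiv Q^{-1}\sum_{1\le|e|\le k}\Gamma_e\preceq G(v,w),
\end{equation}
and $\bar\Gamma\preceq I$ under the CRFE.

\section{Lower bounds without tiers}\label{app:lower}

\subsection{A lemma for stochastic matrices}

Define $C_{ij}=H_{ij}^2/\sqrt{H_{ii}H_{jj}}$, with $C_{ij}=0$ when the denominator vanishes. Parts (a) and (b) below follow the argument of \citet{barak}.

\begin{lemma}\label{lem:spectral}
Let $T$ be stochastic, and let $t=\tr(TH)/L$.

(a) $C\succeq0$, $\tr C=L$, $\tr(JC)\le1$ and $\tr(TC)\ge Lt^2$.

Suppose further that $T\preceq J+\lambda(I-J)$ with $\lambda\ge0$.

(b) $Lt^2\le1+\lambda(L-1)$.

(c) If $t\le0$, then $\sqrt{L|t|}\le\sqrt{1+\lambda(3/\epsilon)^L}+\epsilon\sqrt{2L}$ for all $\epsilon\in(0,1)$.
\end{lemma}

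\begin{proof}
(a) The Schur product theorem gives $C\succeq0$, and $C_{ii}=H_{ii}$ gives the trace. Since $H^2=H$, we have $\sum_jC_{ij}\sqrt{H_{jj}}=\sqrt{H_{ii}}$. After its zero rows and columns are deleted, $C$ is thus a nonnegative matrix with a positive eigenvector of eigenvalue one. Hence $\|C\|=1$ and $\tr(JC)\le1$. By the Cauchy--Schwarz inequality,
\[
(Lt)^2=\Big(\sum_{i,j}T_{ij}H_{ij}\Big)^2\le\tr(TC)\sum_{i,j}T_{ij}\sqrt{H_{ii}H_{jj}}\le L\tr(TC),
\]
where the last step uses $\sqrt{H_{ii}H_{jj}}\le(H_{ii}+H_{jj})/2$.

In (b) and (c) we may assume $\lambda\le1$, because $T\preceq I$.

(b) By (a), $Lt^2\le\tr(TC)\le(1-\lambda)\tr(JC)+\lambda L\le1+\lambda(L-1)$.

(c) Write $H=DD'$, where $D'D=I_L$, and let $d_i'$ be the rows of $D$. Take an $\epsilon$-net $\{u_c\}$ of the unit sphere of $\mathbb R^L$ with at most $(3/\epsilon)^L$ points. Attach each $i$ with $d_i\neq0$ to one net point within $\epsilon$ of $d_i/|d_i|$. Let $\psi_c\in\mathbb R^n$ have $i$th entry $|d_i|$ if $i$ is attached to $u_c$, and zero otherwise. Let $\Pi$ be the projection onto the span of the $\psi_c$. Then
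\[
\|(I-\Pi)D\|_{\rm F}\le\Big\|D-\sum_c\psi_cu_c'\Big\|_{\rm F}\le\epsilon\sqrt L .
\]
The $\psi_c$ are nonnegative with disjoint supports, so $\tr(T\Pi)\ge0$. The matrix $A=J+\lambda(I-J)-T$ therefore satisfies $0\preceq A\preceq2I$ and $\tr(A\Pi)\le1+\lambda(3/\epsilon)^L$. Also $\tr(AH)=L(\lambda-t)\ge L|t|$. Hence
\[
\sqrt{L|t|}\le\|A^{1/2}D\|_{\rm F}\le\|A^{1/2}\Pi\|_{\rm F}+\sqrt2\,\|(I-\Pi)D\|_{\rm F},
\]
which proves (c).
\end{proof}

\subsection{Mean squared error and peakedness}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
The bound on $\E M$ gives $\tr(\bar\Gamma H)\le vL$. By \eqref{eq:T0}, $\tr(T_0H)/L\le-\rho$. Proposition \ref{prop:reduce}(i), applied to the pair $(w,w)$, gives $w\ge1$ and $\bar\Gamma\preceq w(I-J)$. By \eqref{eq:T0} again, $T_0\preceq J+\lambda(I-J)$ with $\lambda=(w-1)/(r-1)$. Parts (b) and (c) of Lemma \ref{lem:spectral} now give the two inequalities. For the last assertion, let $w\to1$ and then $\epsilon\to0$.
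\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:peak}]
As above, $\tr(T_0H)/L\le-\rho$, and now $L\rho>1$. Choose $\epsilon\in(0,1)$ with $\sqrt{L\rho}-\epsilon\sqrt{2L}>1$. By Lemma \ref{lem:spectral}(c), the largest eigenvalue of $T_0$ on $\one^\perp$ is at least a positive constant depending only on $(r,L,v)$. So there is a unit vector $y\perp\one$ with $y'\bar\Gamma y\ge1+\gamma$, where $\gamma=\gamma(r,L,v)\in(0,1)$.

Let the $\sigma_q$ be independent uniform signs, and put $Y_i(q)=(n/2)g_f(q)\sigma_qy_i$. Then $\tau_f=0$ and $\hat\tau_f=\sum_q\sigma_qS_q$. Take probabilities over both the signs and the assignment. By \eqref{eq:totals}, $\E\hat\tau_f^2\ge1+\gamma$ under the design and $\E\hat\tau_f^2\le1$ under the CRFE. Since $\sum_qS_q^2\le r$, Hoeffding's inequality gives $P(\hat\tau_f^2>s)\le2e^{-s/(2r)}$. With $s_0=2r\log(8r/\gamma)$,
\[
\int_0^{s_0}\{P(\hat\tau_f^2>s)-P_{\rm CRFE}(\hat\tau_f^2>s)\}\,ds\ge\gamma-4re^{-s_0/(2r)}=\gamma/2 .
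\]
The integrand is at least $c=\gamma/(2s_0)$ for some $s$. It is an average over the signs, so the same bound holds for some fixed choice of signs.
\end{proof}

\begin{proof}[Comment on unequal group sizes]
Here $\hat\tau_f$ is $2/Q$ times the contrast of the group means. As before, $V_f^\parallel$ and $V_f^\perp$ are the CRFE variances for the projected and residual outcomes. For $y\perp\one$, take $Y_i(q)=(Q/2)g_f(q)\sigma_qn_qy_i$, so that again $\hat\tau_f-\tau_f=\sum_q\sigma_qS_q$. The matrix $T_0$, defined with $\bar r$ in place of $r$, is stochastic because $P(Z_i=q)=n_q/n$. Averaging \eqref{eq:guarantee} over the signs gives
\[
y'\{I+(\bar r-1)T_0\}y\le\frac{n-\bar r}{n-1}\,y'G(v,w)y .
\]
Taking traces on $\one^\perp$ gives $w\ge1$. The ratio on the right is at most one, so Lemma \ref{lem:spectral} applies as in the proof of Theorem \ref{thm:lower}.
\end{proof}

\section{The template design and ReFM}\label{app:upper}

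\subsection{Lemmas for cells}

Given a partition of the units into cells $c=1,\dots,N$ and vectors $\bar x_c\in\mathbb R^L$, let $\bar X$ be the $n\times L$ matrix whose $i$th row is $\bar x_c'$ when unit $i$ is in cell $c$. Under Condition \ref{cond:gauss}, write $\mu=\mathcal N(0,I_L)$.

\begin{lemma}\label{lem:round}
Under Condition \ref{cond:fixed}, the following holds for every sequence of powers of two $N\le Q$ with $N\to\infty$. Under Condition \ref{cond:gauss}, it holds in probability for some sequence of powers of two $N=2^{o(K)}$.

There are a random pair $(\xi,c)$, with $\xi\sim\mu$ and $c$ uniform on $\{1,\dots,N\}$, and a partition of the units into $N$ cells of equal size, such that $\bar x_c=\E(\xi\mid c)$ satisfies
\begin{equation}\label{eq:round}
\bar X'\one=0,\qquad \bar X'\bar X\preceq nI_L,\qquad\|H-\bar X\bar X'/n\|\to0 .
\end{equation}
\end{lemma}

\begin{proof}
The first two properties hold for any such pair and partition. For the third, it suffices to show that $\|X-\bar X\|=o(\sqrt n)$ and $\|\bar X'\bar X/n-I_L\|\to0$. Indeed, $X_0=(I-J)X$ then satisfies $\|X_0-\bar X\|=o(\sqrt n)$ and $\|X_0'X_0/n-I_L\|\to0$, and $H=X_0(X_0'X_0)^{-1}X_0'$.

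Under Condition \ref{cond:fixed}, write $\xi$ as a measurable function of a uniform variable $U$ on $(0,1)$, and let $c=\lceil NU\rceil$. Martingale convergence gives $\E|\xi-\bar x_c|^2\to0$, and so $\bar X'\bar X/n\to I_L$. The distribution of $\bar x_c$ and the empirical distribution of the $x_i$ both converge to $\mu$ in the quadratic Wasserstein distance. Both are uniform distributions on lists of $n$ points, so some optimal coupling between them is a bijection. This bijection defines cells of equal size with $\|X-\bar X\|_{\rm F}^2=o(n)$.

Under Condition \ref{cond:gauss}, choose integers $p\to\infty$ with $pL=o(K)$. Cut each axis into $2^p$ intervals of equal Gaussian probability, and let $c$ index the box containing $\xi$, so that $N=2^{pL}$. Each coordinate of $\xi-\bar x_c$ has mean zero, variance $\epsilon_p\to0$ and a bounded fourth moment. First put each unit in the box containing $x_i$, and let $\tilde X$ be the resulting matrix of box means. The entries of $X-\tilde X$ are independent, so
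\[
\E\|(X-\tilde X)'(X-\tilde X)/n-\epsilon_pI_L\|_{\rm F}^2=O(L^2/n)\to0 .
\]
Thus $\|X-\tilde X\|=o_P(\sqrt n)$. The box counts are binomial with mean $n/N$, so moving $O_P(\sqrt{nN})$ units makes them equal. Since $|\bar x_c|^2\le2^pL$, the moves give $\|\tilde X-\bar X\|_{\rm F}^2=O_P(2^pL\sqrt{nN})=o_P(n)$. Finally, $\bar X'\bar X/n=(1-\epsilon_p)I_L$.
\end{proof}

\begin{lemma}\label{lem:cell}
Let $r$ and $0\le v\le1\le w$ be fixed. Suppose that the units form $N$ cells of equal size satisfying \eqref{eq:round}. Let $\pi$ be the distribution of a vector $(c_1,\dots,c_r)$ of cell labels, each uniformly distributed, such that
\begin{equation}\label{eq:cellcoupling}
\frac1r\,\E_\pi\Big\{\sum_j\phi(c_j)\Big\}^2\le w\,\E\phi(c_1)^2-(w-v)\big|\E\{\bar x_{c_1}\phi(c_1)\}\big|^2
\end{equation}
for all $\phi$ with mean zero. Consider a design that is invariant under permutations of the treatment combinations and under permutations of the units within cells. Let $\hat\pi$ be the distribution of the labels of the units in one group, listed in random order. If $N\TV(\hat\pi,\pi)\to0$, where $\TV$ is the total variation distance, then the design attains $(v,w)$ at order $K$.
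\end{lemma}

\begin{proof}
Write $y\perp\one$ as $y^\bullet+y^\circ$, where $y^\bullet$ equals a constant $\phi(c)$ on each cell $c$ and $y^\circ$ sums to zero on each cell. The matrix $\bar\Gamma$ commutes with permutations within cells, so $(y^\bullet)'\bar\Gamma y^\circ=0$. For $i\ne j$, $P(Z_i=Z_j)$ depends only on the cells of $i$ and $j$. Call it $p_c$ when both units are in cell $c$. Then
\[
(y^\circ)'\bar\Gamma y^\circ=\sum_c(1-p_c)\sum_{i\in c}(y_i^\circ)^2\le w|y^\circ|^2 .
\]
By \eqref{eq:totals}, $(y^\bullet)'\bar\Gamma y^\bullet=Q\,\E_{\hat\pi}\{\sum_j\phi(c_j)\}^2$. The square is at most $r^2N|y^\bullet|^2/n$. Replacing $\hat\pi$ by $\pi$ and using \eqref{eq:cellcoupling}, we obtain
\[
y'\bar\Gamma y\le w|y|^2-(w-v)|\bar X'y|^2/n+rN\TV(\hat\pi,\pi)|y|^2 .
\]
By \eqref{eq:round}, $\bar\Gamma\preceq G(v,w)+o(1)(I-J)$. Invariance under permutations of the treatment combinations gives $\Gamma_e=(Q/F)\bar\Gamma$ for every $e\ne\emptyset$. It also shows that the exchanges in Proposition \ref{prop:reduce}(ii) do not alter the design. That proposition completes the proof.
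\end{proof}

\subsection{The template design}

\begin{proof}[Proof of Theorem \ref{thm:char}]
First, we prove necessity. Let $(\xi_1,\dots,\xi_r)$ be the covariates of the units in a uniformly chosen group, listed in random order. This vector is exchangeable, and each entry follows the empirical distribution of the $x_i$. Along a subsequence it converges weakly to an exchangeable vector with marginals $\mu$. For bounded continuous $\phi$, let $y$ be the centered vector of the values $\phi(x_i)$. By \eqref{eq:B}, $y'\bar\Gamma y\le y'G(v,w)y+o(|y|^2)$. Divide by $n$, use \eqref{eq:totals} and pass to the limit. This gives \eqref{eq:coupling} for $\phi-\int\phi\,d\mu$. Such functions are dense among the mean-zero functions in $L^2(\mu)$, and both sides of \eqref{eq:coupling} are continuous there.

Second, we prove sufficiency. Take the cells of Lemma \ref{lem:round}, with $N^3/Q\to0$. Given $(\xi_1,\dots,\xi_r)$, draw the $c_j$ independently from the conditional distribution of $c$ given $\xi=\xi_j$. Let $\pi$ be the distribution of $(c_1,\dots,c_r)$. With $\bar\phi(\xi)=\E\{\phi(c)\mid\xi\}$,
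\[
\frac1r\,\E\Big\{\sum_j\phi(c_j)\Big\}^2=\frac1r\,\E\Big\{\sum_j\bar\phi(\xi_j)\Big\}^2+\E\phi(c)^2-\E\bar\phi(\xi)^2 .
\]
Also $\E\{\xi\bar\phi(\xi)\}=\E\{\bar x_c\phi(c)\}$. Since $w\ge1$, \eqref{eq:coupling} implies \eqref{eq:cellcoupling}.

The design has three steps.
\begin{enumerate}
\item Draw $Q$ independent vectors of labels from $\pi$.
\item Change as few entries as possible so that each label occurs exactly $n/N$ times.
\item Allocate the vectors to the treatment combinations in uniformly random order. Fill the positions labeled $c$ with the units of cell $c$, in uniformly random order.
\end{enumerate}
This design has the invariances required by Lemma \ref{lem:cell}. After step 1, the count of each label has mean $n/N$ and variance at most $Qr^2/N$. Step 2 therefore changes at most $r\sqrt{QN}$ entries in expectation. A uniformly chosen vector is altered with probability at most $r\sqrt{N/Q}$. Because $\pi$ is exchangeable, $N\TV(\hat\pi,\pi)\le r\sqrt{N^3/Q}\to0$, and Lemma \ref{lem:cell} applies.
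\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:sphere}]
Necessity is Theorem \ref{thm:lower}(i). For sufficiency, let $L\ge\max(r,3)$. Since $0<\rho\le1/(r-1)$, there are $r$ unit vectors in $\mathbb R^L$ with pairwise inner products $-\rho$. Apply a uniformly random orthogonal transformation and multiply by $\sqrt L$ to obtain $\xi_1,\dots,\xi_r$.

By the Funk--Hecke formula, the quadratic form on the left of \eqref{eq:coupling} is diagonal in spherical harmonics. Its eigenvalue in degree $l$ is $1+(r-1)P_l(-\rho)$, where $P_l$ is the Gegenbauer polynomial normalized by $P_l(1)=1$. Laplace's integral states that $P_l(t)=\E(t+\mathrm i\sqrt{1-t^2}\,\zeta)^l$, where $\zeta$ is one coordinate of a uniform unit vector in $\mathbb R^{L-1}$. Hence $P_1(-\rho)=-\rho$, $P_2(-\rho)=(L\rho^2-1)/(L-1)$, and
\[
\sup_{l\ge3}|P_l(-\rho)|\le\E\{\rho^2+(1-\rho^2)\zeta^2\}^{3/2}.
\]
If $\rho=1$, the right side equals $P_2(-\rho)$. If $\rho<1$, it tends to $\rho^3$ as $L\to\infty$, while $P_2(-\rho)\to\rho^2$. For large $L$, \eqref{eq:coupling} therefore holds with $w=1+(r-1)P_2(-\rho)\ge1$. This is the first bound in \eqref{eq:lower}.
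\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}(i)]
Let $\xi_1,\dots,\xi_r$ be jointly Gaussian, each $\mathcal N(0,I_L)$, with cross-covariances $-\rho I_L$. By Mehler's formula, the left side of \eqref{eq:coupling} is diagonal in Hermite polynomials, with eigenvalue $1+(r-1)(-\rho)^l$ in total degree $l$. This equals $v$ for $l=1$ and is at most $w_r(v)$ for $l\ge2$. So \eqref{eq:coupling} holds with $w=w_r(v)$. The sufficiency proof of Theorem \ref{thm:char} applies unchanged, because Lemma \ref{lem:round} provides cells with $N=2^{o(K)}$.
\end{proof}

\subsection{ReFM}

The following proof uses the entropy argument of \citet{csiszar}. Let $\Ent$ denote entropy. We need two standard facts about an alphabet of size $A\ge2$ \citep[Theorems 11.1.3 and 17.3.3]{cover}. The number of sequences of length $Q$ with a given empirical distribution $\nu$ is at least $(Q+1)^{-A}\exp\{Q\Ent(\nu)\}$. Two distributions at $\ell_1$ distance at most $\epsilon\le1/2$ have entropies within $\epsilon\log(A/\epsilon)$ of each other.

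\begin{proof}[Proof of Theorem \ref{thm:upper}(ii)]
Use the $N=2^L$ covariate values as cells, with $\bar x_c=c$. Then $\bar X=X$ and $H=XX'/n$. ReFM has the invariances required by Lemma \ref{lem:cell}. For $\mathbf c=(c_1,\dots,c_r)$, let $\mathcal E(\mathbf c)=|\sum_jc_j|^2/r$. If $\mathbf c_q$ lists the covariates in group $q$, orthogonality of the $g_f$ gives $M=\{(n-1)/n\}\sum_q\mathcal E(\mathbf c_q)$. Order each group at random. Under ReFM, the sequence $(\mathbf c_q)$ is then uniform on the set $\mathcal A$ of sequences that use each label $n/N$ times and satisfy $\sum_q\mathcal E(\mathbf c_q)\le vLQ$.

First, we define $\pi$. Let $\pi(\mathbf c)\propto\exp\{-\beta\mathcal E(\mathbf c)\}$ for $\beta\in[0,\infty]$, where $\beta=\infty$ means the uniform distribution on the minimizers of $\mathcal E$. As $\beta$ increases, $\E_\pi\mathcal E/L$ moves continuously from $1$ to $v_0$. Choose $\beta$ so that it equals $v$. Under $\pi$ the $L$ covariates are independent, and each consists of $r$ exchangeable uniform signs with pairwise correlation $-\rho$. So the left side of \eqref{eq:cellcoupling} is diagonal in the products of distinct covariates, with eigenvalue $1+(r-1)(-\rho)^l$ for a product of $l$ of them. Thus \eqref{eq:cellcoupling} holds with $w=w_r(v)$.

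Second, we bound $|\mathcal A|$ from below for large $K$. The group $\{-1,1\}^L$ acts on the vectors $\mathbf c$ by changing the signs of covariates in all $r$ entries. The action preserves $\pi$ and $\mathcal E$. Each orbit has $N$ elements and uses each label $r$ times. Take $\lfloor Q\pi(\mathbf c)\rfloor$ copies of each $\mathbf c$. The shortfall from $Q$ is less than $N^r$, and it is a multiple of $N$ because $N$ divides $Q$. Fill it with copies of one orbit that minimizes $\mathcal E$. The resulting list uses all labels equally often, and its total $\mathcal E$ is at most $Q\E_\pi\mathcal E$. Hence every ordering of the list lies in $\mathcal A$. Its empirical distribution is within $2N^r/Q$ of $\pi$ in $\ell_1$. The two facts above give
\[
\log|\mathcal A|\ge Q\Ent(\pi)-3N^r\log(Q+1).
\]

Third, we compare $\hat\pi$ with $\pi$. Subadditivity of entropy gives $\log|\mathcal A|\le Q\Ent(\hat\pi)$. The acceptance rule gives $\E_{\hat\pi}\mathcal E\le\E_\pi\mathcal E$, and hence $-\E_{\hat\pi}\log\pi\le\Ent(\pi)$. This also holds for $\beta=\infty$, because $\hat\pi$ is then supported on the minimizers. By Pinsker's inequality,
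\[
2\TV(\hat\pi,\pi)^2\le\E_{\hat\pi}\log(\hat\pi/\pi)\le\Ent(\pi)-\Ent(\hat\pi)\le3N^r\log(Q+1)/Q .
\]
Since $N=2^{o(K)}$ and $r$ is fixed, $N\TV(\hat\pi,\pi)\to0$, and Lemma \ref{lem:cell} applies.
\end{proof}

\section{Tiers of factorial effects}\label{app:tier}

\subsection{Lower bounds}

When $e$ is a uniformly random subset of $\{1,\dots,K\}$, $\theta_e$ is symmetric with variance $1/K$. Therefore
\begin{equation}\label{eq:theta}
Q^{-1}\sum_e\max(\theta_e,0)\le\frac{1}{2\sqrt K}.
\end{equation}

\begin{lemma}\label{lem:tier}
Let $k>K/2$ and $\delta=2k/K-1$. Suppose that the matrix $B$ in \eqref{eq:B} satisfies $B\preceq G(v,w)$, where $0\le v\le\min(1,w)$. Suppose also that $\|\Gamma_e\|\le\Lambda$ for $1\le|e|\le k$. Put
\[
\eta=\frac{\Lambda}{2\sqrt K},\qquad u_1=\frac{\eta+r\sqrt{1/L+\eta/r}}{\delta},\qquad u_2=\frac{\eta+r/L}{\delta}.
\]
If $r=1$, then $1-v\le u_1$. If $r\ge2$, then $w\ge w_r(v)-2u_1-u_2-r/L$.
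\end{lemma}

\begin{proof}
Let $U=\bar\Gamma-B=Q^{-1}\sum_{|e|>k}\Gamma_e\succeq0$. We have $\theta_e\le-\delta$ for $|e|>k$, so \eqref{eq:T1} and \eqref{eq:theta} give
\begin{equation}\label{eq:key}
r(T_1-J)+\delta U\preceq\eta(I-J).
\end{equation}
We use \eqref{eq:key} three times. Dropping $U$ gives $T_1\preceq J+(\eta/r)(I-J)$, so Lemma \ref{lem:spectral}(b) yields $|\tr(T_1H)|/L\le\sqrt{1/L+\eta/r}$. Taking the trace of \eqref{eq:key} against $H$ then gives $\tr(UH)\le Lu_1$. Taking the trace against $C$, and using $\tr(T_1C)\ge0$ and $\tr(JC)\le1$, gives $\tr(UC)\le Lu_2$. Consequently,
\[
\tr(\bar\Gamma H)/L\le v+u_1,\qquad\tr(\bar\Gamma C)/L\le w+u_2 .
\]
If $r=1$, then $\bar\Gamma=I-J$, and the first inequality is the claim. If $r\ge2$, let $t_0=\tr(T_0H)/L$. By \eqref{eq:T0} and Lemma \ref{lem:spectral}(a), the two inequalities imply
\[
(r-1)t_0\le-(1-v-u_1),\qquad1+(r-1)t_0^2-r/L\le w+u_2 .
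\]
The claim follows because $\{\max(1-v-u_1,0)\}^2\ge(1-v)^2-2u_1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:tier}]
(i) By \eqref{eq:matrix} and \eqref{eq:B}, Lemma \ref{lem:tier} applies with $\Lambda=2w$. This settles the case $r=1$. For $r\ge2$ we may assume $w\le2$, because $w_r(v)\le2$. Then $\eta\le2K^{-1/2}$. Since $\delta\le1$,
\[
\delta(2u_1+u_2+r/L)\le6K^{-1/2}+2\sqrt{2r}\,K^{-1/4}+2rL^{-1/2}+2r/L\le5r(K^{-1/4}+L^{-1/2}).
\]

(ii) Let the designs guarantee $(v_K,w_K)\to(v,1)$. Put $b=r-1+r/\delta$, which converges to the right side $b_\infty$ of \eqref{eq:budget}. The matrix $T=\{(r-1)T_0+(r/\delta)T_1\}/b$ is stochastic. The weight $1+\theta_e/\delta$ is nonnegative for $|e|\le k$ and negative for $|e|>k$. Hence \eqref{eq:T0}, \eqref{eq:T1}, \eqref{eq:matrix} and \eqref{eq:theta} give
\begin{equation}\label{eq:weighted}
I+bT-(b+1)J=Q^{-1}\sum_{e\ne\emptyset}(1+\theta_e/\delta)\Gamma_e\preceq\omega\,G(v_K,w_K),
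\end{equation}
where $\omega=\{n/(n-1)\}\{1+1/(2\delta\sqrt K)\}\to1$. Thus $T\preceq J+\lambda(I-J)$ with $\lambda=(\omega w_K-1)/b\to0$, and $\tr(TH)/L\le-(1-\omega v_K)/b$. There is nothing to prove if $v=1$. Otherwise apply Lemma \ref{lem:spectral}(c), let $K\to\infty$, and then let $\epsilon\to0$. This gives \eqref{eq:budget}.

Now assume Condition \ref{cond:fixed}. Let $A$ be a ball with $\mu(A)=p>0$ and a $\mu$-null boundary, and let $x_A$ be the mean of $\mu$ conditioned on $A$. Evaluate \eqref{eq:weighted} at the vector $y_i=1\{x_i\in A\}$, for which $y'Ty\ge0$. Dividing by $n$ and passing to the limit gives
\[
p-(b_\infty+1)p^2\le p(1-p)-(1-v)p^2|x_A|^2 ,
\]
that is, $(1-v)|x_A|^2\le b_\infty$. Finally, shrink $A$ to a point of the support of $\mu$.
\end{proof}

\subsection{Confounded block designs}

\begin{proof}[Proof of Theorem \ref{thm:free}]
First, we describe the design. Let $\mathcal W$ be a group of $N<Q$ subsets of $\{1,\dots,K\}$ under $\triangle$, all of whose nonempty members have order above $k$. The values of $(g_e)_{e\in\mathcal W}$ divide the treatment combinations into $N$ cosets of size $s=Q/N$. For $e\notin\mathcal W$, $g_e$ sums to zero on each coset. Divide the units into $rN$ blocks of size $s$, give each coset to $r$ blocks, and randomize independently within blocks. For $1\le|e|\le k$, the restrictions of $z_e$ to the blocks are independent, uniformly random, balanced sign vectors. Hence
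\[
\Gamma_e=\frac{s}{s-1}(I-\Pi),
\]
where $\Pi$ is the projection onto the vectors that are constant on blocks. Finish with the exchanges of Proposition \ref{prop:reduce}(ii).

In cases (i) and (ii), form the blocks by splitting each of the $N$ cells of Lemma \ref{lem:round} into $r$ equal parts. By \eqref{eq:round}, $\Pi\succeq J+\bar X\bar X'/n$, and so $I-\Pi\preceq G(0,1)+o(1)(I-J)$. In case (iii), take $N=2^p$ and use the classes as blocks, so that $I-\Pi=G(0,1)$. In each case the design attains $(0,1)$, provided that $s\to\infty$ and that a suitable $\mathcal W$ exists.

Second, we construct $\mathcal W$ in cases (i) and (iii). Let $u=\lfloor K/(2^p-1)\rfloor$. Label $(2^p-1)u$ of the factors by the nonzero vectors of $\mathbb F_2^p$, using each label $u$ times. To each linear functional on $\mathbb F_2^p$ associate the set of factors on whose labels it equals one. These sets form a group of size $2^p$, the repeated simplex code, and each nonempty member has order $2^{p-1}u$. This proves (iii). For fixed $p$, $2^{p-1}u/K\to2^{p-1}/(2^p-1)>1/2$. In case (i) we therefore have $2^{p-1}u>k$ and $s\to\infty$ if $p\to\infty$ slowly enough.

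Third, in case (ii) we use the Gilbert--Varshamov argument. By Hoeffding's inequality, the number of sets of order at most $k$ is at most $Qe^{-\gamma K}$ for some $\gamma>0$ and all large $K$. Start from $\mathcal W=\{\emptyset\}$. While $|\mathcal W|<e^{\gamma K}$, some set $e$ has $|e\triangle h|>k$ for all $h\in\mathcal W$. Adjoining $e$ doubles the group and keeps all nonempty members of order above $k$. We can thus reach the size $N=2^{o(K)}$ required by Lemma \ref{lem:round}.
\end{proof}

\section{The minimax risk}\label{app:minimax}

We use the S-lemma \citep{polik}. Let $A_1$ and $A_2$ be symmetric, with $y_0'A_2y_0>0$ for some $y_0$. If $y'A_1y\ge0$ whenever $y'A_2y\ge0$, then $A_1\succeq\beta A_2$ for some $\beta\ge0$.

\begin{lemma}\label{lem:S}
Let $A\succeq0$ and $A\one=0$. Suppose that $y'Ay\le\varrho|y|^2$ for all $y\perp\one$ with $y'Hy\ge R^2|y|^2$. Then $A\preceq G(v,w)$ for some $0\le v\le\varrho\le w$ with $R^2v+(1-R^2)w=\varrho$.
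\end{lemma}

\begin{proof}
Apply the S-lemma on $\one^\perp$ with $A_1=\varrho I-A$ and $A_2=H-R^2I$. It gives $A\preceq G(v,w)$ with $v=\varrho-\beta(1-R^2)$ and $w=\varrho+\beta R^2$. We have $v\ge0$ because $A\succeq0$ and $H\neq0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:minimax}]
A design that guarantees $(v,w)$ has maximal risk at most $R^2v+(1-R^2)w$. The upper bounds therefore follow from Theorem \ref{thm:upper} with $v=v^*$ and from Theorem \ref{thm:free}(ii).

For the lower bounds, consider a design with maximal risk $\varrho$. We may assume $\varrho\le1$, which is the value for the CRFE. The potential outcomes in the proof of Proposition \ref{prop:reduce}(i) have $V_f^\parallel/V_f=y'Hy/|y|^2$. So the hypothesis of Lemma \ref{lem:S} holds for $A=\{(n-1)/n\}\Gamma_e$ when $1\le|e|\le k$, and hence also for $A=B$.

Apply the lemma first to $\{(n-1)/n\}\Gamma_e$. This matrix has trace $n-1$, so the resulting $w$ satisfies $1\le w\le\varrho/(1-R^2)$. It follows that $\varrho\ge1-R^2$, which completes (ii). It also follows that $\|\Gamma_e\|\le2/(1-R^2)$.

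Now let $\kappa>1/2$, and apply the lemma to $B$. Lemma \ref{lem:tier}, with $\Lambda=2/(1-R^2)$, shows that the resulting pair satisfies $w\ge w_r(v)-o(1)$, uniformly over designs and covariates. Therefore
\[
\varrho=R^2v+(1-R^2)w\ge\Psi_r(R^2)-o(1),
\]
which completes (i).
\end{proof}

\end{document}
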